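# The Asymptotically Optimal Coverage Cost of Constant-Speed Unicycle Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage controllers for constant-speed unicycle robots (CSURs) commonly optimize the centers of their orbits, although the sensors travel with the robots. This paper determines the best time-averaged coverage cost of the robot positions, to leading order in the number $N$ of robots. The robots are identical points with a fixed interval of turn rates. They follow centrally computed plans and may leave the bounded planar region, on which the event density is continuous and positive. We prove that $N$ times the optimal cost converges to the hexagonal constant of static coverage times the value of a convex program for a single robot. The key step interleaves any finite number of crossing and turning flocks with arbitrarily small loss. Three consequences follow for a symmetric input bound with minimum turning radius $\rho$. On a smooth region with a smooth density, moving robots asymptotically match the best static placement for every sufficiently small fixed $\rho$. On a uniform disc, they do so exactly when its radius is at least $2\rho$. On a convex polygon with a Lipschitz density, the limiting relative loss has order $\rho^2$ for small $\rho$. In comparison, for a uniform density, orbits of a fixed radius with independent uniform phases lose a factor of at least $1.98$ in expectation as $N\to\infty$.

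## I. Introduction

A team of sensors covers a region well when every event occurs near one of them. The usual criterion is the mean squared distance from an event to its closest sensor [1]. For robots that can stand still, the best performance of a large team is classical. It is attained by small hexagonal patches whose density is proportional to the square root of the event density [2], [3].

A constant-speed unicycle robot (CSUR), the standard planar model of a fixed-wing aircraft, cannot stand still. Liu et al. [4], building on [5], let each robot orbit a virtual center. They design a distributed saturated controller to bring these centers to a centroidal Voronoi configuration. The centers represent the robots well when the orbits are small compared with the spacing of the team. However, the turning radius is fixed by the vehicle, while the spacing decreases like $N^{-1/2}$. This leaves open the question behind that work: how well can the robots themselves cover the region?

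Two obstacles separate moving robots from static ones. First, a robot with bounded curvature cannot distribute its time arbitrarily. For example, it cannot visit a corner without leaving the region. Second, a good distribution may require robots to pass through the same place in many directions. Their relative motion appears to destroy a hexagonal pattern within a time of order $N^{-1/2}$, during which they can hardly turn.

This paper proves that the second obstacle costs nothing to leading order, and it accounts exactly for the first. We consider identical point robots that are coordinated centrally and may leave the region. Theorem 1 shows that their optimal time-averaged cost is asymptotic to
$$\frac{5}{36\sqrt3\,N}\ \min_m\int_\Omega\frac{\Phi(q)}{m(q)}\,dq .$$
Here $\Omega$ is the region, $\Phi$ is the continuous positive event density, and $m$ ranges over the position densities of one CSUR in statistical steady state. Theorems 2–4 apply this formula to smooth regions, discs and convex polygons under a symmetric input bound. In particular, a fleet with a fixed turning radius can be asymptotically as good as the best static placement, even though one turning circle then encloses a positive fraction of the fleet.

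Sec. II reviews earlier work, and Sec. III states the problem. Sec. IV constructs the trajectories, and Sec. V proves that they are asymptotically optimal. Sec. VI treats particular regions and compares the optimum with orbiting. Secs. VII and VIII discuss the scope of the results and conclude.

*Notations:* $\|p\|$ is the Euclidean norm of $p\in\mathbb R^2$, and $p^\perp$ is its rotation by $\pi/2$. The Lebesgue measure of a set $A$ is $|A|$, and its indicator is $\mathbf 1_A$. We write $r(\theta)=[\cos\theta\ \ \sin\theta]^\top$ and $\mathcal X=\mathbb R^2\times(\mathbb R/2\pi\mathbb Z)$. Weak convergence of measures is tested on bounded continuous functions, and vague convergence on compactly supported ones.

## II. Related Work

The static problem is planar quantization. Its sharp constant is due to Fejes Tóth [2], and its dependence on the density is Zador's theorem [3]. Bouchitté, Jimenez and Rajesh [6] identified the limiting cost of points with a prescribed limiting distribution. Our lower bound is a time-averaged version of this localization argument.

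Unicycle coverage controllers are developed in [4], [5], [7], with the aim of convergence to centroidal configurations. Recent work also tracks such configurations in time-varying regions [8]. Large teams of Dubins vehicles are studied in [9], [10] for a different criterion, the time needed to fly to a target. Ergodic coverage [11] matches the time-averaged distribution of the robots to a given density, without measuring their instantaneous arrangement. To our knowledge, the asymptotic optimum of the Euclidean coverage cost has not been determined for robots that cannot stop.

Several ideas used below come from other areas. Describing long trajectories by stationary measures, and approximating these by closed curves, is familiar from Mañé's work [12]. Two straight traffic flows can cross in stripes parallel to their relative velocity [13], and crossings with bounded turn rates are designed in [14]. Combining two phases at a time on ever finer scales follows the sequential laminates of material science [15]. The new step is Lemma 4, which interleaves two flocks while both are turning, so that no fixed stripe direction is available.

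## III. Preliminaries and Problem Formulation

This section recalls the static theory and the robot model, and then states the problem.

### A. The Static Coverage Problem

Throughout, $\Omega\subset\mathbb R^2$ is the closure of a nonempty bounded open set, $|\partial\Omega|=0$, and $\Phi:\Omega\to(0,\infty)$ is continuous. The coverage cost of a finite set $Z\subset\mathbb R^2$ is
$$H(Z)=\frac12\int_\Omega \operatorname{dist}(q,Z)^2\,\Phi(q)\,dq .$$
Put $\kappa=5/(36\sqrt3)$. For a hexagonal lattice with $n$ points per unit area, the spatial mean of $\frac12\operatorname{dist}^2$ is $\kappa/n$.

**Lemma 1** [2]**.** *For every square $Q$ and every set $Z$ of $n$ points, $\frac12\int_Q\operatorname{dist}(q,Z)^2dq\ge\kappa|Q|^2/n$.*

The minimum $H_N^*$ of $H$ over sets of $N$ points satisfies [3]
$$\lim_{N\to\infty}NH_N^*=\kappa\Big(\int_\Omega\sqrt\Phi\Big)^2. \tag{1}$$
The corresponding density of points is $m^*=\sqrt\Phi/\int_\Omega\sqrt\Phi$.

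### B. The Dynamic Model of a CSUR

We choose the unit of time so that the speed is one. The state $x=(\zeta,\theta)\in\mathcal X$ obeys
$$\dot\zeta=r(\theta),\qquad \dot\theta=u\in[u_-,u_+], \tag{2}$$
where $u_-<u_+$ are fixed. A solution with a measurable input is called *admissible*. The model includes a symmetric bound $|u|\le1/\rho$, as well as a band around a nominal turn rate as in [4]. Let $U^\circ=(u_-,u_+)\setminus\{0\}$.

**Definition 1.** A *regular arc* is a solution of (2) on a compact interval that is real analytic on a neighborhood of the interval and has $u(t)\in U^\circ$. We identify it with its position curve.

**Lemma 2.** *The following steering properties hold.*

*1) For each bounded planar set there is $T_0$ such that any two states with positions in that set can be joined by finitely many regular arcs in time at most $T_0$. They can also be joined in any prescribed, sufficiently long time.*

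*2) For each regular arc $x(\cdot)$ and each $h>0$, there is $\delta>0$ with the following property. On every subinterval $[t,t+h]$, any state within $\delta$ of $x(t)$ can be steered admissibly to any state within $\delta$ of $x(t+h)$. The input depends continuously on the two states, and the same $\delta$ works for all translates of the arc.*

*Proof.* For 1), choose distinct $\omega_1,\omega_2\in U^\circ$ and consider the virtual center $z=\zeta+r(\theta)^\perp/\omega_1$ of [4], [5]. The input $\omega_1$ fixes $z$ and sets any desired heading. Under the input $\omega_2$, we have $dz/d\theta=(\omega_2^{-1}-\omega_1^{-1})r(\theta)$. One arc of each kind therefore moves $z$ by any vector of length at most $2|\omega_2^{-1}-\omega_1^{-1}|$. A bounded number of these moves, followed by an adjustment of the heading, joins the states. Full circles with rates near $\omega_1$ add any sufficiently long delay.

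For 2), add $e(s)=c_0+c^\top\zeta(s)$ to the input, where $\zeta$ is the reference arc. To first order, the final heading changes by $\int e(s)\,ds$ and the final position by $\int e(s)(\zeta(t+h)-\zeta(s))^\perp ds$. If both vanish, then $\int e^2=0$. Since the arc is not straight, this forces $(c_0,c)=0$. The implicit function theorem and compactness in $t$ give the claim. ∎

### C. The Coverage Problem for Moving Robots

**Problem 1.** For $N$ robots (2) with arbitrary given initial states, let
$$\overline H_N=\inf_{u_1,\dots,u_N}\ \limsup_{T\to\infty}\frac1T\int_0^TH\big(\{\zeta_1(t),\dots,\zeta_N(t)\}\big)\,dt .$$
Determine $\overline H_N$ to leading order as $N\to\infty$, with $\Omega$, $\Phi$ and $u_\pm$ fixed.

The cost is evaluated at the robot positions. It is well defined when some of them lie outside $\Omega$, and we allow this.

### D. Stationary Measures

**Definition 2.** A finite nonnegative measure $f$ on $\mathcal X$ is *stationary* if there is a signed measure $\nu$ with $u_-f\le\nu\le u_+f$ and
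$$\int r(\theta)^\top\nabla_\zeta\varphi\,df+\int\partial_\theta\varphi\,d\nu=0\qquad\text{for all }\varphi\in C_c^1(\mathcal X). \tag{3}$$
Its position marginal is denoted by $\mu_f$, and the density of the absolutely continuous part of $\mu_f$ by $m_f$.

The occupation measure of a periodic admissible trajectory is stationary, and so is any finite-mass mixture of such measures. In the other direction, we use the superposition principle [16, Theorem 8.2.1]. Applied to the bounded field $(r(\theta),d\nu/df)$ on $\mathcal X\subset\mathbb R^4$, it gives the following.

**Lemma 3** [16]**.** *If $f$ is a stationary probability measure, then on every bounded time interval there is a random admissible trajectory whose state has law $f$ at each time.*

The convex program that will solve Problem 1 is
$$\mathcal E=\inf\Big\{\int_\Omega\frac{\Phi}{m_f}\ :\ f\text{ stationary},\ f(\mathcal X)\le1\Big\}. \tag{4}$$
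Its value is finite, since one can use circles whose centers are uniform on a large disc. Normalizing $f$ cannot increase the objective, so probability measures suffice.

## IV. Design of the Coverage Trajectories

This section works with a continuum of robots. We first approximate a stationary measure by overlapping rigid flocks. We then rearrange them so that, at most places and times, a single flock has the full density.

### A. Traffic and Flocks

**Definition 3.** A *traffic* of period $T$ is a measurable family of admissible trajectories $x_a:[0,T]\to\mathcal X$ with $x_a(0)=x_a(T)$, whose labels $a$ range over a probability space.

A *flock* $F$ of the traffic consists of a closed interval $I\subset[0,T]$, a regular arc $\gamma$ on $I$, a rectangle $Q$, a *density* $\lambda_F>0$ and a measurable set of labels. These labels satisfy $\zeta_a(t)=\gamma(t)+p(a)$ on $I$, where $p$ sends their measure to $\lambda_F$ times the Lebesgue measure on $Q$. The *tube* of the flock is
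$$R_F=\{(\gamma(t)+p,\,t):p\in Q,\ t\in I\}.$$
Flocks are *compatible* if no label belongs to two of them whose intervals share more than a point.

The tubes of compatible flocks may overlap. For a finite compatible family $\mathcal F$, define the *total density* and the *leading density* by
$$m_{\mathcal F}=\sum_{F\in\mathcal F}\lambda_F\mathbf 1_{R_F},\qquad M_{\mathcal F}=\max_{F\in\mathcal F}\lambda_F\mathbf 1_{R_F}.$$

**Proposition 1.** *Let $f$ be a stationary probability measure, let $\Psi:[0,\infty)\to\mathbb R$ be bounded and continuous, and let $\eta>0$. There is a traffic with a finite compatible family $\mathcal F$ such that*
$$\frac1T\int_0^T\!\!\int_\Omega\Psi(m_{\mathcal F})\,\Phi\,dq\,dt\le\int_\Omega\Psi(m_f)\,\Phi\,dq+\eta .$$

*Proof.* Call a periodic trajectory made of finitely many regular arcs a *loop*. We first show that $\mu_f$ is a weak limit of normalized position occupation measures $\mu_\gamma$ of loops $\gamma$.

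Choose a disc $D$ with $\mu_f(D)>1-\epsilon$, and take $T_0$ from Lemma 2-1) for a slightly larger disc. Draw many independent trajectories of duration $T_0/\epsilon$ from Lemma 3. By the law of large numbers, their mean position occupation measure tends weakly to $\mu_f$. Moreover, the fraction with an endpoint outside $D$ is eventually below $2\epsilon$. Discard these trajectories.

Approximate the remaining inputs in $L^1$ by step functions with values in $U^\circ$. This changes the trajectories by an arbitrarily small amount, uniformly in time. Join them cyclically using Lemma 2-1). Discarding and joining change the normalized occupation measure by $O(\epsilon)$ in total variation, which proves the claim.

Now take a loop $\gamma$ of period $T$, a square $Q$ centered at the origin and an integer $n$. Consider the traffic $\gamma(t+iT/n)+p$, with $(i,p)$ uniform on $\{1,\dots,n\}\times Q$. Cutting at the ends of the arcs gives finitely many compatible flocks. Their total density is, almost everywhere,
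$$m_{\mathcal F}(q,t)=\frac{\mu^n_t(q+Q)}{|Q|},\qquad \mu_t^n=\frac1n\sum_{i=1}^n\delta_{\gamma(t+iT/n)} .$$
Let first $n\to\infty$, so that $\mu_t^n\to\mu_\gamma$ weakly for each $t$. Then let $\mu_\gamma\to\mu_f$. In both limits, the masses of $q+Q$ converge for almost every $q$. Finally, shrink $Q$ to a point, so that $\mu_f(q+Q)/|Q|\to m_f(q)$ almost everywhere. Bounded convergence at each stage completes the proof. ∎

### B. The Crossing of Two Flocks

Seen from one flock, the robots of another move along translates of a curve. These translates generally intersect, so they do not form lanes. We divide the second flock into narrow convoys and put each convoy on its own parallel tracks. The first flock stands between the tracks of the passing convoy and steps aside before the next one arrives.

**Lemma 4.** *Let $\gamma_1,\gamma_2$ be regular arcs on a common interval whose velocities are never equal, and let $s_0>0$. There are $C,\tau_0>0$ with the following property.*

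*Let $I$ be a subinterval of length $\tau\le\tau_0$, and let $S$ be a square of side at most $s_0$. Suppose that two compatible flocks on $I$, with arcs $\gamma_1,\gamma_2$ and densities $\lambda_1,\lambda_2$, both occupy $S$ at the start of $I$. Then their trajectories can be changed inside $I$, keeping both end states, to produce finitely many compatible flocks of density $\lambda=\lambda_1+\lambda_2$. The tubes of these flocks cover $S\times I$ except for a set of volume at most $C\tau^2$.*

*Proof.* Constants in $O(\cdot)$ depend only on the two arcs and $s_0$. We use lengths $\ell\le\tau$ and $\epsilon\le\tau\ell$, with $\ell/\epsilon$ an integer. The length $\ell$ is chosen after $\tau$, and $\epsilon$ after $\ell$. Put $\alpha=\lambda_2/\lambda$.

We may assume that $I=[0,\tau]$ and $\gamma_1(0)=\gamma_2(0)=0$. Use coordinates $(\xi,y)$ that translate with $\gamma_1$. The first flock is then at rest, and the second moves along $\Gamma=\gamma_2-\gamma_1$. Choose the axes so that $\dot\Gamma(0)=(w,0)$ with $w>0$. The number $w$ is bounded away from zero. For parameter values of size $O(\tau)$, the curve $\Gamma=(\Gamma_1,\Gamma_2)$ is a graph $y=Y(\xi)$ with $Y'=O(\tau)$.

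*Step 1: The second flock.* For $0\le s\le\ell$, let $\sigma(t,s)$ solve
$$\partial_t\sigma=-\frac{2\,\dot\gamma_1(t)^\top\dot\Gamma(\sigma)}{\|\dot\Gamma(\sigma)\|^2},\qquad\sigma(0,s)=\frac sw, \tag{5}$$
and put $P(t,s)=\Gamma(\sigma(t,s))$. Equation (5) gives $\|\dot\gamma_1+\partial_tP\|=1$. For $s=0$ its solution is $\sigma=t$, because $\|\dot\Gamma\|^2=-2\dot\gamma_1^\top\dot\Gamma$.

Thus $\gamma_1+P(\cdot,s)$ is an analytic unit-speed curve that is $O(\ell)$-close to $\gamma_2$ in $C^2$. It is a regular arc when $\ell$ is small. The variational equation of (5) gives $w\,\partial_s\sigma=1+O(\tau)$. Hence $P=(P_1,P_2)$ satisfies
$$P_1(t,0)=\Gamma_1(t),\qquad\partial_sP_1=1+O(\tau),\qquad P_2=Y(P_1). \tag{6}$$

Cut the second flock at time zero into the squares of the $\epsilon$-grid contained in $S$. Write their lower left corners as $(k\ell+s,\,j\epsilon)$, with $j,k\in\mathbb Z$ and $s\in\{0,\epsilon,\dots,\ell-\epsilon\}$. Compress each square vertically, and assign its robots to the moving rectangle
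$$(k\ell,\,j\epsilon)+P(t,s)+[0,\epsilon]\times[0,\alpha\epsilon],\qquad \tau^2\le t\le\tau-\tau^2. \tag{7}$$
This is a flock of density $\lambda_2/\alpha=\lambda$. Each assigned state is within $O(\ell)$ of the original state of that robot. For small $\ell$, Lemma 2-2) with $h=\tau^2$ brings the robots to these states during $[0,\tau^2]$ and returns them during $[\tau-\tau^2,\tau]$.

The rectangles with index $k$ form the $k$-th convoy. Their lower left corners run on the fixed tracks $y=j\epsilon+Y(\xi-k\ell)$.

*Step 2: The first flock.* Cut this flock into the same grid squares, with corners $(i\epsilon,j\epsilon)$. Since $\Gamma_1$ is increasing, for each $i$ the intervals
$$I_{ik}=\{t\in I:\ 0\le i\epsilon-\Gamma_1(t)-k\ell\le\ell\}$$
partition $I$ up to endpoints. Ignore those of length at most $2\tau\ell$, and remove a time $\tau\ell$ from both ends of the others. During such a shortened interval, assign the robots of the square to the resting rectangle
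$$(i\epsilon,\ j\epsilon+e_{ik})+[0,\epsilon]\times[\alpha\epsilon,\epsilon], \tag{8}$$
where $e_{ik}\in[0,\epsilon)$ is the remainder of $Y(i\epsilon-k\ell)$ modulo $\epsilon$. This is a flock of density $\lambda_1/(1-\alpha)=\lambda$.

Each assigned state has the original heading and a position within $2\epsilon$ of the original one. For small $\epsilon$, Lemma 2-2) with $h=\tau\ell$ moves the robots there at the beginning of $I_{ik}$ and back at its end. No robot belongs to two of the flocks (7), (8) at once, so they are compatible.

*Step 3: The covered volume.* Fix $t\in[\tau^2,\tau-\tau^2]$. Call an abscissa $\xi\in k\ell+\Gamma_1(t)+[0,\ell]$ *good* if both of the following hold:

- Its distance from each end of this interval is at least $4\tau\ell$.
- It lies in $k\ell+P_1(t,s)+[0,\epsilon]$ for one of the grid values of $s$.

By (6), consecutive values of $P_1(t,s)$ differ by $\epsilon(1+O(\tau))$. Thus all but a fraction $O(\tau)$ of each interval is good.

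Let $\xi$ be good, with $i\epsilon\le\xi<(i+1)\epsilon$. Since $|\dot\Gamma_1|\le2$ and $\epsilon\le\tau\ell\le\tau^2$, the time $t$ lies in the shortened interval $I_{ik}$. Consider the vertical line through $\xi$, inside $S$ and away from a boundary strip of width $O(\tau)$. There, (7) and (8) cover the segments
$$j\epsilon+Y(P_1(t,s))+[0,\alpha\epsilon]\qquad\text{and}\qquad j\epsilon+Y(i\epsilon-k\ell)+[\alpha\epsilon,\epsilon],\qquad j\in\mathbb Z .$$
The two arguments of $Y$ differ by at most $\epsilon$, so its two values differ by $O(\tau\epsilon)$. The segments therefore miss only a fraction $O(\tau)$ of each period $\epsilon$.

The uncovered area of $S$ at time $t$ is consequently $O(\tau)$. This remains true in the fixed frame, which differs by a translation of length at most $\tau$. Integrating over $t$, and adding the two end intervals of length $\tau^2$, proves the lemma. ∎

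The order of the scales is essential. Because (5) keeps the convoys exactly on their tracks, the track spacing $\epsilon$ can be reduced after the convoy width $\ell$ is fixed. Stepping aside then takes a negligible fraction of the time between convoys.

### C. The Crossing of Many Flocks

**Proposition 2.** *Let $\mathcal F$ be a finite compatible family in a traffic, and let $\eta>0$. There is a traffic of the same period with a finite compatible family $\mathcal G$ such that $M_{\mathcal G}\ge m_{\mathcal F}$ outside a set of volume at most $\eta$.*

*Proof.* Write $\mathcal F=\{F_1,\dots,F_n\}$ and set $\mathcal G_1=\{F_1\}$. Suppose that $\mathcal G_k\cup\{F_{k+1},\dots,F_n\}$ is compatible. It suffices to replace $\mathcal G_k\cup\{F_{k+1}\}$ by a family $\mathcal G_{k+1}$, preserving compatibility and the later flocks, such that
$$M_{\mathcal G_{k+1}}\ge M_{\mathcal G_k}+\lambda_{F_{k+1}}\mathbf 1_{R_{F_{k+1}}} \tag{9}$$
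outside a set of arbitrarily small volume.

Divide space and time into a fine grid of boxes. The boundaries of the tubes are compact null sets, so we may discard the boxes that meet them. Every remaining box lies inside or outside each tube. In each box, select a densest flock of $\mathcal G_k$ whose tube contains it, if one exists. Also select $F_{k+1}$ if its tube contains the box. Only finitely many boxes have a selection.

When two flocks are selected, analyticity implies that their velocities agree either throughout the time interval of the box or at finitely many times. In the latter case, discard short intervals around those times.

Cut what remains of each box into time intervals of length at most $\tau$. On each interval, restrict the selected flocks to the robots that start in the spatial square of the box, at distance at least $2\tau$ from its boundary. These robots stay inside that square during the interval. Hence all the restricted flocks are compatible with each other and with $F_{k+2},\dots,F_n$.

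A single restricted flock is kept as it is. Two with identical velocities already form one flock with the sum of their densities. In the remaining case, apply Lemma 4. Each change is confined to the labels and the time interval of the restricted flocks, and it preserves their end states. The changes can therefore be made simultaneously.

Let $\mathcal G_{k+1}$ consist of the resulting flocks. Summing over the time intervals, (9) fails in each box on a volume $O(\tau)$, in addition to the sets already discarded. Choosing $\tau$ small completes the step. ∎

## V. Analysis of the Coverage Cost

This section proves a lower bound for all fleets, matches it using the flocks of Sec. IV, and compares the result with static coverage.

### A. The Lower Bound

**Proposition 3.** *Along a sequence $N\to\infty$, consider admissible fleets of $N$ robots and horizons $T_N\to\infty$. Suppose that*
$$f_N=\frac1{NT_N}\sum_{k=1}^N\int_0^{T_N}\delta_{x_k(t)}\,dt$$
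*converges vaguely to $f$. Then $f$ is stationary, has mass at most one, and*
$$\liminf_{N\to\infty}\frac N{T_N}\int_0^{T_N}H\,dt\ge\kappa\int_\Omega\frac\Phi{m_f}.$$

*Proof.* Define $\nu_N$ like $f_N$, with the additional weight $u_k(t)$. By (2), the left side of (3) for $(f_N,\nu_N)$ is $O(1/T_N)$. A vague subsequential limit of $\nu_N$ shows that $f$ is stationary. Its mass is at most one, since each $f_N$ is a probability measure.

Consider the closed squares $Q\subset\Omega$ of a fixed grid. Let $Z(t)$ be the set of robot positions, and let $n_Q(t)$ count the robots in $Q$. Add to $Z(t)\cap Q$ the corners of $Q$ and $O(N^{3/4})$ boundary points with spacing at most $N^{-3/4}$. The resulting set $Z'$ satisfies
$$\operatorname{dist}(q,Z')^2\le\operatorname{dist}(q,Z(t))^2+N^{-3/2},\qquad q\in Q .$$
Indeed, a robot outside $Q$ is at least as far from $q$ as the nearest side of $Q$. Lemma 1 now gives
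$$\frac N2\int_Q\operatorname{dist}(q,Z(t))^2dq\ge\frac{\kappa|Q|^2}{n_Q(t)/N+CN^{-1/4}}-|Q|N^{-1/2},$$
where $C$ depends only on the grid.

Average in time and apply Jensen's inequality. Since $Q$ is compact, the upper limit of the time average of $n_Q/N$ is at most $\mu_f(Q)$. The lower limit in the statement is therefore at least
$$\kappa\sum_Q\big(\min_Q\Phi\big)\frac{|Q|^2}{\mu_f(Q)} .$$
Let the mesh tend to zero. Lebesgue differentiation and Fatou's lemma give the claim. ∎

### B. The Optimal Cost

**Theorem 1.** *Let $\Omega$ and $\Phi$ be as in Sec. III-A, and let $u_-<u_+$. The infimum in (4) is attained, and for any initial states,*
$$\lim_{N\to\infty}N\,\overline H_N=\kappa\,\mathcal E .$$
*This limit is achieved by fleets whose motion is periodic after a finite transient.*

*Proof.* Take a subsequence that realizes $\liminf N\overline H_N$. Choose fleets and horizons $T_N\ge N$ with average cost at most $\overline H_N+N^{-2}$. Along a further subsequence, $f_N$ converges vaguely to some $f^*$. Proposition 3 yields
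$$\liminf_{N\to\infty} N\overline H_N\ge\kappa\int_\Omega\frac\Phi{m_{f^*}}\ge\kappa\mathcal E. \tag{10}$$

For the upper bound, fix $\beta\in(0,1)$. Place a reserve of at most $\beta N$ robots on a square grid in a large fixed square, and let them translate together along an admissible circle. For large $N$, they guarantee
$$\tfrac N2\operatorname{dist}(q,Z(t))^2\le C_0/\beta\qquad\text{for all }q\in\Omega\text{ and all }t, \tag{11}$$
where $C_0$ is independent of $N$ and $\beta$. Define the bounded, continuous and nonincreasing function
$$\Psi(m)=\min\Big\{\frac{\kappa}{(1-\beta)m},\ \frac{C_0}\beta\Big\},\qquad m\ge0 .$$
Choose a stationary probability measure $f$ with $\int_\Omega\Phi/m_f\le\mathcal E+\beta$. Propositions 1 and 2 give a traffic and a finite compatible family $\mathcal G$ with
$$\frac1T\int_0^T\!\!\int_\Omega\Psi(M_{\mathcal G})\,\Phi\,dq\,dt\le\frac{\kappa(\mathcal E+\beta)}{1-\beta}+\beta. \tag{12}$$
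This family does not depend on $N$. Since $U^\circ$ is open, a slight change of the turn rate of the reserve makes its period commensurable with $T$.

Fix $h>0$ smaller than half of every flock interval. Divide the rectangle of each $F\in\mathcal G$ into finitely many rectangles whose diameters are below the number $\delta$ of Lemma 2-2). Let $L_F$ be a hexagonal lattice with $(1-\beta)\lambda_FN$ points per unit area.

Draw $N$ independent labels from the traffic. By the law of large numbers, with probability tending to one, every small rectangle of every flock $F$ receives more sampled members of $F$ than it contains points of $L_F$. Fix such a sample. During the first $h$ units of the flock interval, move one robot to each lattice point from within its small rectangle. Return it during the last $h$ units. These moves are admissible by Lemma 2-2), and compatibility ensures that they do not conflict.

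Partition the union of the tubes according to a densest flock at each point. Let $(q,t)$ be an interior point of the tube of its assigned flock $F$, with $t$ outside the two transition intervals. If $\gamma$ is the arc of $F$, then for large $N$,
$$\tfrac N2\operatorname{dist}(q,Z(t))^2\le\tfrac N2\operatorname{dist}(q-\gamma(t),L_F)^2 .$$
The right side is uniformly bounded, and it is periodic in $q$ with periods tending to zero. Its integrals against any fixed integrable function therefore converge to those of its mean $\kappa/((1-\beta)\lambda_F)$.

On each part of the partition, use this estimate or (11), whichever has the smaller mean. Use (11) everywhere else. The upper limit of $N$ times the average cost is then at most the left side of (12), plus a term that tends to zero with $h$.

This fleet is periodic and has at most $(1+\beta)N$ robots. Additional robots cannot increase the cost. By Lemma 2-1), every robot can join its trajectory with the correct timing from any initial state. Letting $h\to0$ and then $\beta\to0$ gives $\limsup N\overline H_N\le\kappa\mathcal E$. Thus equality holds in (10), and $f^*$ attains (4). ∎

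Theorem 1 solves Problem 1. The dynamics affect the leading term only through the distributions that one robot can sustain. The directions in which different robots pass a point play no further role.

### C. The Price of Never Stopping

By (1) and Theorem 1, the *price* $\Pi=\lim_{N\to\infty}\overline H_N/H_N^*$ exists. It is the minimum, over stationary probability measures, of
$$\int_\Omega\frac{(m^*)^2}{m_f}=1+\Big(1-\int_\Omega m_f\Big)+\int_\Omega\frac{(m_f-m^*)^2}{m_f}. \tag{13}$$
Both added terms are nonnegative. Hence $\Pi=1$ exactly when $m^*\mathbf 1_\Omega$ is the position density of a stationary probability measure. The next lemma detects when this fails.

**Lemma 5.** *Let $D\subset\Omega$ be measurable and let $t_1>0$. Suppose that every admissible trajectory on $[-t_1,t_1]$ with $\zeta(0)\in D$ is outside $\Omega$ at one of the times $\pm t_1$. Then $\Pi\ge1+\frac14\int_Dm^*$.*

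*Proof.* Let $f$ be optimal, and put $a=\mu_f(\mathbb R^2\setminus\Omega)$ and $d=\int_Dm^*$. Lemma 3 gives $\mu_f(D)\le2a$. If $a\ge d/4$, the first added term in (13) is at least $d/4$. Otherwise $\int_Dm_f\le d/2$, and the Cauchy–Schwarz inequality bounds the second term below by $(d/2)^2/(d/2)=d/2$. ∎

## VI. Case Studies

This section evaluates the price for three classes of regions and then examines orbiting. Throughout, the input bound is $|u|\le1/\rho$.

### A. Smooth Regions

**Theorem 2.** *Suppose that $\partial\Omega$ is smooth and that $\Phi$ is smooth and positive on $\Omega$. There is $\rho_0>0$ such that $\Pi=1$ for every $\rho\le\rho_0$.*

*Proof.* We construct a density $f$ on $\mathcal X$ with position marginal $m^*\mathbf 1_\Omega$, together with a function $\nu$ satisfying (3) and $|\nu|\le Cf$. Then $\rho_0=1/C$ has the required property.

The method of characteristics gives a smooth solution of $\|\nabla\psi\|=m^*$ on a boundary collar $\{0\le\psi\le3\delta\}$ of $\Omega$, with $\psi=0$ on $\partial\Omega$. Write $\nabla\psi=m^*r(\vartheta)^\perp$. Every field $c(\psi)\,m^*r(\vartheta)$ is a rotated gradient, and hence has zero divergence.

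Let $G$ be an even $C^1$ probability density on $\mathbb R$ that is positive exactly on $(-1,1)$ and nonincreasing on $[0,1]$. Choosing a local lift of $\vartheta$, define for $\psi>0$ and $\theta\in\mathbb R$
$$b=2\pi\sqrt{\psi/\delta},\qquad s=\frac{\theta-\vartheta}{b},\qquad\tilde f=\frac{m^*}{b}\,G(s).$$
Then $\int\tilde f\,d\theta=m^*$. Since $G$ is even, $\int r(\theta)\tilde f\,d\theta$ has the form $c(\psi)m^*r(\vartheta)$. Consequently $\int r^\top\nabla\tilde f\,d\theta=0$, and we may set
$$\tilde\nu=-\int_{-\infty}^\theta r^\top\nabla\tilde f\,d\theta'=\int_\theta^\infty r^\top\nabla\tilde f\,d\theta'.$$
On the support of $\tilde f$ we have $|\theta-\vartheta|\le b$, so
$$|r(\theta)^\top\nabla b|=\frac{2\pi^2m^*}{\delta\,b}\,|\sin(\theta-\vartheta)|$$
is bounded. It follows that $|r^\top\nabla\tilde f|\le C_1b^{-2}(G(s)+|G'(s)|)$. Integrating from the nearer end of the support gives
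$$|\tilde\nu|\le\frac{C_1}b\int_{|s|}^1(G+|G'|)\le\frac{2C_1}b\,G(s)\le C_2\tilde f .$$

Let $f_0,\nu_0$ be the $2\pi$-periodizations of $\tilde f,\tilde\nu$ in $\theta$. They do not depend on the lift. Where $\psi\ge\delta$, we have $b\ge2\pi$, so $f_0$ has a positive lower bound there.

Take a smooth cutoff $\chi(\psi)\in[0,1]$ that equals one for $\psi\le\delta$ and vanishes for $\psi\ge2\delta$ and outside the collar. On $\Omega$, put
$$f=\chi f_0+(1-\chi)\frac{m^*}{2\pi}.$$
Its marginal is $m^*$, and $\int rf\,d\theta$ still has zero divergence. Use $\nu=\nu_0$ where $\psi<\delta$. Elsewhere in $\Omega$, use $\nu=-\int_0^\theta r^\top\nabla f\,d\theta'$. The latter function is periodic and bounded, and $f$ is bounded away from zero there. Thus $r^\top\nabla f+\partial_\theta\nu=0$ and $|\nu|\le Cf$ in the interior of $\Omega$.

Finally, the absolute flux through the curve $\{\psi=\epsilon\}$ is $O(\sqrt\epsilon)$, because $|\sin(\theta-\vartheta)|\le b$ on the support. Letting $\epsilon\to0$ shows that the extensions of $f$ and $\nu$ by zero satisfy (3). ∎

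The radius $\rho_0$ does not depend on the fleet size, and the region need not be convex.

### B. The Exact Threshold for a Disc

**Theorem 3.** *Let $\Omega$ be a disc of radius $R$, and let $\Phi$ be constant. Then $\Pi=1$ if and only if $R\ge2\rho$.*

*Proof.* Center the disc at the origin. By Archimedes' theorem, the first coordinate of a uniform point on the unit sphere is uniform on $[-1,1]$. Write this coordinate as $\sin(2\chi)\cos\phi$, where the longitude $\phi$ is uniform and independent of $\chi\in[0,\pi/4]$.

Consider a circle of radius $(R/\sqrt2)\cos\chi$ whose center lies at distance $(R/\sqrt2)\sin\chi$ from the origin, in a uniform direction. A uniform point $\zeta$ of this circle satisfies, in law,
$$\|\zeta\|^2=\tfrac12R^2\big(1+\sin(2\chi)\cos\phi\big).$$
Thus $\|\zeta\|^2$ is uniform on $[0,R^2]$, and rotation invariance makes $\zeta$ uniform on $\Omega$. All these circles have radius at least $R/2$. If $R\ge2\rho$, their mixture is stationary, and $\Pi=1$.

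Conversely, every admissible trajectory satisfies
$$r\big(\theta(\pi\rho/2)\big)^\top\big(\zeta(\pi\rho)-\zeta(0)\big)\ge\int_{-\pi\rho/2}^{\pi\rho/2}\cos(t/\rho)\,dt=2\rho .$$
If $R<2\rho$, Lemma 5 therefore applies with $t_1=\pi\rho$ and $D=\{q\in\Omega:\|q\|<2\rho-R\}$. It gives $\Pi>1$. ∎

### C. Convex Polygons

Convex polygons are the regions considered in [4]. Their corners make the price exceed one, but their edges cause no loss of first order in $\rho$.

**Theorem 4.** *Let $\Omega$ be a convex polygon, and let $\Phi$ be positive and Lipschitz. There are $c,C,\rho_0>0$ such that $c\rho^2\le\Pi-1\le C\rho^2$ for all $\rho\le\rho_0$.*

*Proof.* Put a vertex at the origin, and let $a_1,a_2$ be the outer unit normals of its edges. There is $c_0>0$ such that $\max_i|a_i^\top r(\theta)|\ge c_0$ for all $\theta$. Since $\|\ddot\zeta\|\le1/\rho$, for some $i$ and one of the times $t=\pm c_0\rho$ we have
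$$a_i^\top\zeta(t)\ge c_0^2\rho/2-\|\zeta(0)\| .$$
Lemma 5 with $D=\{q\in\Omega:\|q\|<c_0^2\rho/2\}$ gives the lower bound.

For the upper bound, surround the vertices by *corner discs* of radius $K\rho$, where $K$ is large and depends only on $\Omega$. For small $\rho$, a point of $\Omega$ outside these discs is within $2\rho$ of at most one edge line. Its projection on such a line lies on the edge. We add three mixtures of periodic trajectories.

First, use circles of radius $\rho$ whose centers have density $m^*$ on the points of $\Omega$ at depth at least $\rho$. These circles stay in $\Omega$ and have bounded total density. At a point $q$ of depth $d$ outside the corner discs, that density is $m^*(q)p(d)+O(\rho)$. Here $p(d)$ is the fraction of angles $\theta$ with $d+\rho\sin\theta\ge\rho$, so $p(d)=1$ for $d\ge2\rho$.

Second, parametrize each edge by arclength. Let $e$ be the piecewise linear interpolant of $m^*$ along it, with mesh at most $\rho$. For each depth $d\in(0,2\rho)$, level $y>0$ and component of $\{e>y\}$, fly back and forth along the parallel segment at depth $d$. By Lemma 2-1) and scaling, each reversal takes time $O(\rho)$. Weight the unnormalized occupation measure of this trajectory by $\frac12(1-p(d))$, and integrate over $d$ and $y$.

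The straight parts have density $(1-p(d))\,e$, which supplies the missing density up to $O(\rho)$. The integral over $y$ of the number of components is half the total variation of $e$, extended by zero. It is bounded independently of $\rho$. The reversals therefore have total mass $O(\rho^2)$.

Third, use circles of radius $\rho$ whose centers have density $\max m^*$ within $(K+1)\rho$ of each vertex. They have mass $O(\rho^2)$ and give density at least $\max m^*$ on the corner discs.

On $\Omega$, let $\tilde m$ equal $m^*$ inside the corner discs. Elsewhere, let it be the density of the first mixture plus that of the straight parts. Then $\tilde m=m^*+O(\rho)$. The sum of the three mixtures has density at least $\tilde m$ and mass at most $A+O(\rho^2)$, where $A=\int_\Omega\tilde m$. Normalizing it and expanding as in (13), we obtain
$$\Pi\le\big(A+O(\rho^2)\big)\big(2-A+O(\rho^2)\big)\le1+O(\rho^2),$$
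because $A(2-A)\le1$. ∎

### D. A Comparison With Orbiting

The target motion in [4], [5] has a constant turn rate about each virtual center. We evaluate it at the robot positions, for a common rate that does not depend on $N$.

**Proposition 4.** *Let $\Phi\equiv1$, and let all robots use the same fixed admissible turn rate $\omega\ne0$, with arbitrary deterministic centers.*

*1) If the phases are independent and uniform, then at each time*
$$\liminf_{N\to\infty}\frac{\mathbb E\,H}{H_N^*}\ge\frac{18\sqrt3}{5\pi}>1.98 .$$

*2) If $\Omega$ is a disc, then for every choice of phases, the lower limit of the time-averaged cost divided by $H_N^*$ exceeds one.*

*Proof.* For 1), let $p_k(q,y)$ be the probability that robot $k$ is within $y/\sqrt N$ of $q$. Then
$$N\,\mathbb E\,H=\int_0^\infty y\int_\Omega\prod_k(1-p_k)\,dq\,dy,\qquad\sum_k\int_\Omega p_k\,dq\le\pi y^2 .$$
For fixed $y$, the $p_k$ tend to zero uniformly, since the orbit radius is fixed. The product is therefore at least $\exp(-(1+o(1))\sum_kp_k)$. Jensen's inequality and Fatou's lemma give
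$$\liminf N\,\mathbb E\,H\ge\int_0^\infty y\,|\Omega|\,e^{-\pi y^2/|\Omega|}\,dy=\frac{|\Omega|^2}{2\pi}.$$
Division by (1) proves the claim.

For 2), suppose that the ratio tends to one along a subsequence. Average over many whole periods and pass to vague limits. By Proposition 3 and (13), the uniform law on the disc is the convolution of a finite measure of centers with the uniform law on a circle of radius $1/|\omega|$.

Taking Fourier transforms, $c$ times every positive zero of the Bessel function $J_0$ is a zero of $J_1$, where $c=R|\omega|$ and $R$ is the radius of the disc. By McMahon's expansion [17, §15.53], the zeros of $J_0$ approach $\pi(n-\frac14)$ strictly from above. Those of $J_1$ approach $\pi(k+\frac14)$ strictly from below. Hence there are integers $k_n$ for which
$$e_n=k_n+\tfrac14-c\big(n-\tfrac14\big)$$
is eventually positive and tends to zero. Since $e_{n+1}-e_n\to0$, the number $c$ is an integer. Then $e_n\in\frac14\mathbb Z$, a contradiction. ∎

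On a uniform disc with $R\ge2\rho$, the static optimum is therefore asymptotically attainable, but not by orbits of one fixed radius.

## VII. Discussion

Theorem 1 gives a benchmark for every controller, whether distributed or centralized. The matching trajectories are planned centrally and need a common clock. Their construction uses many nested scales, and we obtain no rate of convergence in $N$. Finding a distributed feedback law that approaches the benchmark remains open.

The results concern the time average of the cost, and they impose no hard state constraints. When $\Pi=1$, Proposition 3 and (13) show that asymptotically optimal periodic fleets spend a vanishing fraction of their total time outside $\Omega$. Exact coincidences during the periodic motion can be removed by arbitrarily small translations of the trajectories, since each relative path has zero area. We do not prove a clearance comparable to the spacing $N^{-1/2}$.

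## VIII. Conclusion

We have determined the leading term of the optimal time-averaged coverage cost for identical CSURs with fixed turning limits. Crossing flocks can be interleaved with arbitrarily small loss, which reduces the problem to a convex program for one robot. For smooth data and a sufficiently small fixed turning radius, the inability to stop has no leading-order cost. On convex polygons with Lipschitz densities, its relative cost is quadratic in a small turning radius.
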